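# A Proximal Alternating Direction Method for Variational Inequalities That Are Monotone Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Han stated a convergence theorem for a proximal alternating direction method (PADM), assuming monotonicity only on the feasible set. We show that the theorem fails, and we give a restarted PADM with a different correction step, for any number of blocks in Hilbert spaces. Suppose that a solution exists, that the operator is Lipschitz and monotone on the feasible set, and that the constraints satisfy a linear error bound on bounded sets. Then the primal outputs converge strongly, and the KKT residual after $K$ sweeps is $O(\log^3K/K)$. For normalized data with a global error bound constant $\kappa$, tuned parameters give $O(\kappa\log^3K/K)$. In high dimension, no deterministic method using the same operations can beat the order $\min\{1,\kappa/K\}$.

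**Key words:** *alternating direction method, weakly coupled variational inequality, error bound, nonmonotone KKT system, oracle complexity*

**Mathematics Subject Classification:** *65K15, 49J40, 90C33, 90C60*

## 1 Introduction

Let $H_1,\dots,H_m$ and $Z$ be real Hilbert spaces, and let $X_i\subseteq H_i$ be nonempty closed convex sets. Put $H=\prod_iH_i$ and $X=\prod_iX_i$, and write $u=(u^1,\dots,u^m)$. Let $F=(F_1,\dots,F_m):X\to H$ be continuous, $Au=\sum_iA_iu^i$ a bounded linear map into $Z$, and $b\in Z$. We study the variational inequality (VI) of finding $u^*\in\Omega$ with

$$\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in\Omega,\qquad \Omega=\{u\in X\mid Au=b\}.\tag{1.1}$$

Its solution set is denoted by $U^*$. The VI is *weakly coupled* if $m=2$, $u=(x,y)$ and $F(u)=(h(x)+Gy,\ g(x,y))$ with $G$ bounded and linear.

Normalized equilibria of games with shared linear constraints solve (1.1). The operator may well be monotone on $\Omega$ but not on $X$. This happens, for instance, in monotone games where each player keeps an estimate of the others' actions and $Au=b$ says that the estimates agree [20].

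With a multiplier $\lambda\in Z$ and $\omega=(u,\lambda)$, the KKT system of (1.1) is

$$0\in\mathcal K(\omega):=\big(F(u)+N_X(u)-A^*\lambda,\ Au-b\big),\tag{1.2}$$

where $N_X$ is the normal cone. We write $W^*$ for its solution set and $\operatorname{Res}(\omega):=\operatorname{dist}(0,\mathcal K(\omega))$.

For weakly coupled VIs in finite dimensions, Xu and Han [22] follow a proximal Gauss–Seidel sweep $\omega_k\mapsto\tilde\omega_k$ by a step along $\tilde\omega_k-\omega_k$. Their Theorem 4.1 asserts convergence to a point of $W^*$ whenever $W^*\neq\emptyset$ and $F$ is monotone on $\Omega$. There are two difficulties. First, the method can diverge even when $F$ is monotone everywhere (Example 1). Second, the predictors are infeasible, so monotonicity on $\Omega$ says nothing about them directly. Even the exact proximal method of multipliers can then diverge (Example 2).

Later work deals with the first difficulty. Convergent splitting methods for coupled operators are given in [3] under cocoercivity or strong monotonicity, and in [19] under global monotonicity and Lipschitz continuity. General correction schemes for monotone inclusions appear in [4, 8]. For Lipschitz monotone inclusions, anchoring gives residuals of order $1/K$ [5].

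Less is known about the second difficulty. The subproblems of [14] contain the shared constraint, and the method of [6] uses the projection onto $\{Au=b\}$. Other approaches impose conditions at infeasible points, such as elicitable monotonicity [17], its relaxation in [7], or a Minty condition for the KKT system [24]. For games with estimates, Tatarenko and Nedić [20] obtain the rate $O(K^{-1/2+\epsilon})$ for a gap function. We know of no published block method with a rate close to $1/K$ for general convex sets $X_i$ and an operator that is monotone only on $\Omega$.

We keep the sweep of [22], change the correction, and restart. Assuming $W^*\ne\emptyset$, we prove the following.

- Let $F$ be Lipschitz on $X$ and monotone on $\Omega$, and let a linear error bound hold on bounded sets. Then the primal outputs converge strongly and the residual is $O(\log^3K/K)$ after $K$ sweeps (Theorem 4.1). No projection onto $\Omega$ is computed.
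- If $F$ is weakly coupled and monotone on $X$, continuity suffices, no error bound is needed, and the multipliers converge too. Theorem 4.1 also covers $m$ blocks with Lipschitz dependence on the later blocks.
- For normalized data with a global error bound constant $\kappa$ and $K\ge\kappa$, the best dimension-free residual bound for deterministic methods has order $\kappa/K$, up to a factor $\log^3K$ (Theorems 4.2 and 4.3). The factor $\kappa$ is absent for operators monotone on $X$. It is therefore the cost of assuming monotonicity only on $\Omega$.

The correction combines Halpern's anchoring [10] with the weights of a fractional difference [15]. Testing a monotone relation against a matrix with nonpositive off-diagonal entries is an idea from stability theory [21, 23]. The step specific to our problem is Lemma 3.3.

Section 2 states the method, Section 3 estimates one cycle of it, and Section 4 proves convergence and the complexity bounds. Section 5 contains the counterexamples and Section 6 concludes.

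We write $P_C$ for the projection onto $C$, and we use two standard facts [13, Chapter III] about a continuous monotone map $\Gamma$ on a nonempty closed convex set $C$. By Minty's lemma, $\bar z\in C$ solves the VI if and only if $\langle\Gamma(z),z-\bar z\rangle\ge0$ for all $z\in C$, so the solution set is closed and convex. If $\Gamma$ is strongly monotone, there is exactly one solution.

## 2 The Method

For $u,\tilde u\in X$, put $u^{[i]}:=(\tilde u^1,\dots,\tilde u^i,u^{i+1},\dots,u^m)$. For $0<\alpha<1$, define $c_j$, $a_j$ and $s_k$ by

$$(1-t)^\alpha=1-\sum_{j\ge1}c_jt^j,\qquad(1-t)^{-\alpha}=\sum_{j\ge0}a_jt^j,\qquad s_k=\sum_{j=0}^ka_j=\prod_{j=1}^k\Big(1+\frac\alpha j\Big).$$

The sequences $(c_j)$ and $(a_j)$ are positive and decreasing, and $\sum_jc_j=1$. Comparing coefficients gives

$$s_k-\sum_{j=1}^kc_js_{k-j}=1.\tag{2.1}$$

For $r,\beta>0$, put $M:=\operatorname{diag}(rI,\beta^{-1}I)$, so that $\|\omega\|_M^2=r\|u\|^2+\beta^{-1}\|\lambda\|^2$.

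**Assumption:**

(1) $F=\Phi+\Psi$, where $\Phi$ is continuous and monotone on $X$, and $\Psi$ is $L$-Lipschitz on $X$ and monotone on $\Omega$.

(2) There is $\ell\geq 0$ with $\sum_i\|F_i(\tilde u)-F_i(u^{[i]})\|^2\le\ell^2\|u-\tilde u\|^2$ for all $u,\tilde u\in X$.

(3) $W^*\neq\emptyset$.

(4) Either $\Psi=0$ and $L=0$ (*Case I*), or (*Case II*) every bounded subset of $X$ admits a constant $\kappa$ such that, on this subset,

$$\operatorname{dist}(u,\Omega)\le\kappa\|Au-b\|.\tag{2.2}$$

**Restarted PADM:**

**Step 1.** Choose $\omega_0\in X\times Z$, $\bar r>0$ with $\bar r\ge L$, and $\bar\beta\ge1/\bar r$. Set $n=3$.

**Step 2.** Set $\alpha=1-1/n$ and $r=\bar rn^2$. Set $\beta=1/r$ in Case I and $\beta=\bar\beta\sqrt n$ in Case II. Perform Steps 3–5 for $k=0,\dots,2^n-1$.

**Step 3.** Form

$$\omega_k=\frac1{s_k}\Big(\omega_0+\sum_{j=1}^kc_js_{k-j}\,\tilde\omega_{k-j}\Big).\tag{2.3}$$

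**Step 4.** For $i=1,\dots,m$, find $\tilde u_k^i\in X_i$ such that, for all $v\in X_i$,

$$\Big\langle v-\tilde u^i_k,\ F_i(u_k^{[i]})-A_i^*\big(\lambda_k-\beta(Au_k^{[i]}-b)\big)+r(\tilde u_k^i-u_k^i)\Big\rangle\ge0.\tag{2.4}$$

**Step 5.** Set $\tilde\lambda_k=\lambda_k-\beta(A\tilde u_k-b)$ and $\tilde\omega_k=(\tilde u_k,\tilde\lambda_k)$.

**Step 6.** Output $\hat\omega_n=(\hat u_n,\hat\lambda_n):=\tilde\omega_k$, where $k$ minimizes $\|\omega_k-\tilde\omega_k\|_M$ over $2^{n-1}\le k<2^n$. Increase $n$ by one and return to Step 2, with the same $\omega_0$.

We call Steps 4–5 a *sweep* and Steps 2–6 a *cycle*.

**Remark 1:** By (2.1), the average (2.3) is a convex combination, so $u_k\in X$. Since $r>L$, each subproblem (2.4) is strongly monotone and has exactly one solution. The constants $\ell$, $\kappa$ and $\|A\|$ are not needed to run the method.

**Remark 2:** Assumption (2) holds with $\ell=\|G\|$ for every weakly coupled VI, and with $\ell=\sqrt m\,L$ if $F$ is $L$-Lipschitz. In finite dimensions, (2.2) holds globally if $X$ is polyhedral [11]. It holds on bounded sets if $\Omega$ meets the relative interior of $X$ [2].

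**Remark 3:** A cycle stores all its predictors. By fast convolution [9], the sums (2.3) cost $O(n^2)$ vector operations per sweep on average.

## 3 Stability Properties

Fix $\alpha\in[2/3,1)$, $r>L$, $\beta>0$ and an integer $N\ge0$. Put $\theta:=\cos(\pi\alpha/2)$.

Let $T$ be the lower triangular matrix with indices $0,\dots,N$, unit diagonal and $T_{k,k-j}=-c_j$. Then $(T^{-1})_{k,k-j}=a_j$. Put

$$R:=(T^\top T)^{1/2},\qquad s:=(s_0,\dots,s_N)^\top,\qquad S:=\operatorname{diag}(s).$$

By (2.1), $Ts=\mathbf 1$. These matrices act on the index of a sequence $f=(f_0,\dots,f_N)$ in a Hilbert space, and $\langle f,g\rangle:=\sum_k\langle f_k,g_k\rangle$. Note that $\|Rf\|=\|Tf\|$.

**Lemma 3.1.**

(1) *$s_k\ge(k+1)^\alpha$ and $\sum_{j\le k}a_j^2\le3s_k^2/(k+1)$.*

(2) *For $B=T^\top T$ and for $B=R$, the off-diagonal entries of $B$ are nonpositive and $Bs\ge0$.*

(3) *$\langle Tf,Rf\rangle\ge\theta\|Tf\|^2$ for every sequence $f$.*

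*Proof.* (1) Since $1+\alpha/j\ge(1+1/j)^\alpha$, the ratio $s_j/(j+1)^\alpha$ is nondecreasing, and it starts at $1$. Also $a_j=\alpha s_j/(j+\alpha)\le s_j/(j+1)$. Hence

$$\sum_{j\le k}a_j^2\le\frac{s_k^2}{(k+1)^{2\alpha}}\sum_{j=1}^{k+1}j^{2\alpha-2}\le\frac{s_k^2}{(2\alpha-1)(k+1)}.$$

(2) For $i<j$,

$$(T^\top T)_{ij}=-c_{j-i}+\sum_{l=j+1}^Nc_{l-i}c_{l-j}\le-c_{j-i}\Big(1-\sum_{l\ge1}c_l\Big)=0.$$

Moreover, $T^\top Ts=T^\top\mathbf 1\ge0$.

Take $\gamma>\|T^\top T\|$ and $P=I-T^\top T/\gamma$. Then $P$ has nonnegative entries, $\|P\|<1$ and $Ps\le s$. We have $R=\sqrt\gamma\,(I-\sum_jc_j'P^j)$, where the $c'_j$ are the coefficients $c_j$ for the exponent $1/2$. They are positive and sum to $1$, which gives both claims for $R$.

(3) For $v\in\mathbb C^{N+1}$,

$$v^*Tv=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^\alpha\Big|\sum_kv_ke^{ikt}\Big|^2dt.$$

Thus $v^*Tv$ lies in the sector $|\arg\zeta|\le\pi\alpha/2$. Following [12], write $T=OR$ with $O$ orthogonal. If $Ov=e^{i\varphi}v$ with $v\neq 0$ and $|\varphi|\le\pi$, then $v^*Tv=e^{i\varphi}v^*Rv$, so $|\varphi|\le\pi\alpha/2$. Therefore $O+O^\top\succeq2\theta I$, and $\langle Tf,Rf\rangle=\langle ORf,Rf\rangle\ge\theta\|Rf\|^2$. □

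Define the symmetric form $[f,g]:=\langle Sf,RSg\rangle$. It satisfies

$$|[f,g]|\le\|Sf\|\,\|TSg\|.\tag{3.1}$$

**Lemma 3.2.** *Let $(x_0,y_0),\dots,(x_N,y_N)$ and $(x^*,y^*)$ lie in the graph of an operator $\Gamma$. Put $g_k=x_k-x^*$ and $f_k=y_k-y^*$.*

(1) *If $\Gamma$ is monotone, then $[f,g]\ge0$.*

(2) *If $\Gamma$ is $L$-Lipschitz, then $\|TSf\|\le L\|TSg\|$.*

*Proof.* For every symmetric matrix $B$,

$$\langle Sf,BSg\rangle=\sum_ks_k(Bs)_k\langle f_k,g_k\rangle+\sum_{j<k}(-B_{jk})s_js_k\langle f_j-f_k,g_j-g_k\rangle.$$

For the two matrices of Lemma 3.1(2), all coefficients on the right are nonnegative. Taking $B=R$ proves (1). For (2), take $B=T^\top T$ and compare the identities for the pairs $(f,f)$ and $(g,g)$ term by term. □

The next lemma bounds the loss of monotonicity caused by infeasibility.

**Lemma 3.3.** *Let $x_0,\dots,x_N\in X$ and $x^*\in\Omega$. Put $g_k=x_k-x^*$, $f_k=\Psi(x_k)-\Psi(x^*)$ and $\delta_k=x_k-P_\Omega x_k$. Then*

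$$[f,g]\ge-2L\|S\delta\|\,\|TSg\|.\tag{3.2}$$

*In particular, for $x\in X$,*

$$\langle\Psi(x)-\Psi(x^*),x-x^*\rangle\ge-2L\operatorname{dist}(x,\Omega)\|x-x^*\|.\tag{3.3}$$

*Proof.* With $\bar f_k=\Psi(P_\Omega x_k)-\Psi(x^*)$,

$$[f,g]=[\bar f,g-\delta]+[\delta,\bar f]+[f-\bar f,g].$$

The first term involves only points of $\Omega$, so it is nonnegative by Lemma 3.2(1).

The map $\Psi\circ P_\Omega$ is $L$-Lipschitz and $P_\Omega x^*=x^*$. Hence Lemma 3.2(2) gives $\|TS\bar f\|\le L\|TSg\|$. Also $\|f_k-\bar f_k\|\le L\|\delta_k\|$. By (3.1), each of the last two terms is at least $-L\|S\delta\|\|TSg\|$. The case $N=0$ is (3.3). □

Now let Steps 3–5 run for $k=0,1,\dots$ with the fixed parameters. For $\omega^*=(u^*,\lambda^*)\in W^*$, put

$$p:=\omega_0-\omega^*,\qquad z_k:=\tilde\omega_k-\omega^*,\qquad d_k:=\omega_k-\tilde\omega_k,$$

$$\sigma:=\frac{\ell+\sqrt m\,\beta\|A\|^2}{r}+\frac{2L\kappa}{\sqrt{r\beta}}.$$

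In Case I the last term is zero, and all conditions below that involve (2.2) are to be omitted.

**Lemma 3.4.** *There are $e_k\in H$ such that*

$$v_k:=Md_k+(e_k,0)\in\mathcal K(\tilde\omega_k),\qquad\|e_k\|\le(\ell+\sqrt m\,\beta\|A\|^2)\|u_k-\tilde u_k\|.\tag{3.4}$$

*If (2.2) holds at $\tilde u_0,\dots,\tilde u_N$, then*

$$\langle Sd,RSz\rangle_M\ge-\sigma\|Sd\|_M\|TSz\|_M,\tag{3.5}$$

$$\langle d_k,z_k\rangle_M\ge-\sigma\|d_k\|_M\|z_k\|_M\qquad(k\le N).\tag{3.6}$$

*Proof.* Substituting Step 5 into (2.4) gives (3.4) with

$$e_k^i=F_i(\tilde u_k)-F_i(u_k^{[i]})+\beta A_i^*A(\tilde u_k-u_k^{[i]}).$$

Let $f,g,\delta$ be as in Lemma 3.3, with $x_k=\tilde u_k$ and $x^*=u^*$. The operator $\mathcal K-(\Psi,0)$ is monotone and $0\in\mathcal K(\omega^*)$. Lemma 3.2(1) therefore gives $[v-(f,0),z]\ge0$. By (3.1) and (3.2),

$$\langle Sd,RSz\rangle_M\ge[f,g]-[e,g]\ge-\big(2L\|S\delta\|+\|Se\|\big)\|TSg\|.$$

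Step 5 and (2.2) give $\|\delta_k\|\le\kappa\beta^{-1/2}\|d_k\|_M$. Moreover, $\|u_k-\tilde u_k\|\le r^{-1/2}\|d_k\|_M$ and $\|TSg\|\le r^{-1/2}\|TSz\|_M$. This proves (3.5). The same argument for the single point $\tilde\omega_k$, with (3.3) in place of (3.2), proves (3.6). □

**Theorem 3.5.** *Suppose that (2.2) holds at $\tilde u_0,\dots,\tilde u_N$ and that $\sigma\le\theta/8$. Then*

$$\Big(\sum_{k=0}^Ns_k^2\|d_k\|_M^2\Big)^{1/2}\le\frac{16}{7\theta}\sqrt{N+1}\,\|p\|_M,\tag{3.7}$$

$$\|z_N\|_M^2\le\frac2{s_N}\sum_{k=0}^Na_{N-k}\langle p,z_k\rangle_M+\frac{8\sigma}\theta\|p\|_M\max_{k\le N}\|z_k\|_M.\tag{3.8}$$

*Proof.* Put $\xi=TSz$ and $\Delta=\sqrt{N+1}\|p\|_M$. By (2.1) and (2.3),

$$s_kd_k=p-\xi_k.\tag{3.9}$$

Combining (3.5), (3.9) and Lemma 3.1(3), we obtain

$$-\sigma(\Delta+\|\xi\|_M)\|\xi\|_M\le\langle Sd,RSz\rangle_M\le\Delta\|\xi\|_M-\theta\|\xi\|_M^2.$$

Hence $(\theta-\sigma)\|\xi\|_M\le(1+\sigma)\Delta$, and

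$$\|Sd\|_M\le\Delta+\|\xi\|_M\le\frac{1+\theta}{\theta-\sigma}\Delta\le\frac{16}{7\theta}\Delta.$$

This is (3.7).

Next put $\phi_k=\|z_k\|_M^2$. The following is a discrete form of an inequality in [1]:

$$2\langle\xi_k,z_k\rangle_M\ge2s_k\phi_k-\sum_{j=1}^kc_js_{k-j}(\phi_{k-j}+\phi_k)=(TS\phi)_k+\phi_k.$$

Together with (3.9) and (3.6), it gives

$$(TS\phi)_k\le2\langle p,z_k\rangle_M+2\sigma s_k\|d_k\|_M\|z_k\|_M.$$

Apply the nonnegative matrix $T^{-1}$ and divide the last row by $s_N$. By the Cauchy–Schwarz inequality, Lemma 3.1(1) and (3.7),

$$\frac1{s_N}\sum_ka_{N-k}s_k\|d_k\|_M\le\frac{16\sqrt3}{7\theta}\|p\|_M\le\frac4\theta\|p\|_M.$$

Inequality (3.8) follows. □

The predictors stay in a fixed ball, so the error bound is needed only there.

**Corollary 3.6.** *Let $r\ge8L$ and $r\beta\ge1$. Let $\kappa$ be valid in (2.2) on $\{u\in X:\|u-u^*\|\le5\|p\|\}$, and suppose that $\sigma\le\theta/8$. Then all $\tilde u_k$ lie in this set, (3.7) and (3.8) hold for every $N$, and*

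$$\|z_k\|_M\le3\|p\|_M\le3\sqrt r\|p\|,\qquad\operatorname{Res}(\tilde\omega_k)\le\|v_k\|\le\tfrac98\sqrt r\|d_k\|_M.\tag{3.10}$$

*Proof.* The inequality $\|p\|_M\le\sqrt r\|p\|$ and the bound on $v_k$ follow from $r\beta\ge1$, (3.4) and $\sigma\le1/8$.

For the rest we use induction. Suppose that $\|z_j\|_M\le3\|p\|_M$ for all $j<k$. Then $y:=\omega_k-\omega^*=z_k+d_k$ satisfies $\|y\|_M\le3\|p\|_M$ by (2.3). The monotonicity of $\mathcal K-(\Psi,0)$ gives $\langle v_k,z_k\rangle\ge-L\|\tilde u_k-u^*\|^2$. Hence, by (3.4),

$$\|z_k\|_M^2\le\|y\|_M\|z_k\|_M+\tfrac18(\|y\|_M+\|z_k\|_M)\|z_k\|_M+\tfrac18\|z_k\|_M^2.$$

Thus $\|z_k\|_M\le\frac32\|y\|_M$, and $\|\tilde u_k-u^*\|\le5\|p\|$.

Theorem 3.5 now applies to every $N\le k$. Let $\mu=\max_{j\le k}\|z_j\|_M$, and use (3.8) at an index attaining this maximum. We get $\mu^2\le3\|p\|_M\,\mu$, which completes the induction. □

## 4 Convergence

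We return to the restarted method.

**Theorem 4.1.** *Let the Assumption hold. For each $\omega^*\in W^*$ and all sufficiently large $n$,*

$$\operatorname{Res}(\hat\omega_n)\le20\,\bar r\,n^3\,2^{-n}\|\omega_0-\omega^*\|.\tag{4.1}$$

*Hence the latest output after $K$ sweeps has residual $O(\log^3K/K)$. In Case I, $\hat\omega_n\to P_{W^*}\omega_0$ strongly. In Case II, $\hat u_n\to P_{U^*}u_0$ strongly.*

*Proof.* *The rate.* Fix $\omega^*$, and take $\kappa$ as in Corollary 3.6. In cycle $n$ we have $r\ge9L$, $r\beta\ge1$ and $\theta=\sin(\pi/(2n))\ge1/n$. In both cases,

$$\frac\sigma\theta\le\bar\sigma n^{-1/4},\qquad\bar\sigma:=\frac{\ell+\sqrt m\,\bar\beta\|A\|^2}{\bar r}+\frac{2L\kappa}{\sqrt{\bar r\bar\beta}}.\tag{4.2}$$

So Corollary 3.6 applies as soon as $\bar\sigma n^{-1/4}\le1/8$. From now on we consider only such $n$.

Each of the $2^{n-1}$ indices in Step 6 has $s_k\ge2^{(n-1)\alpha}\ge2^{n-2}$. By (3.7), the selected index satisfies $\|d_k\|_M\le17n2^{-n}\|p\|_M$. Now (3.10) gives (4.1). If cycle $n$ is the last one completed after $K\ge8$ sweeps, then $K/4<2^n\le K$.

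*The limit.* In Case I, $W^*$ is the solution set of a continuous monotone VI on $X\times Z$, so it is closed and convex. We take $\omega^*=P_{W^*}\omega_0$.

In Case II, $U^*$ is nonempty, closed and convex, and we take $u^*=P_{U^*}u_0$. For $u\in X$ near $u^*$, the local constant $\kappa'$ in (2.2) gives

$$\langle F(u^*),u-u^*\rangle\ge\langle F(u^*),u-P_\Omega u\rangle\ge-\kappa'\|F(u^*)\|\,\|Au-b\|.$$

Thus $u^*$ minimizes the convex function $\langle F(u^*),u\rangle+\kappa'\|F(u^*)\|\|Au-b\|$ over $X$. The subdifferential sum rule yields $\lambda^*$ with $\omega^*:=(u^*,\lambda^*)\in W^*$.

*Weak cluster points.* Put $j_n=2^{\lfloor n/2\rfloor}$. For $j_n\le j<2^n$, inequality (3.7) with $N=j$ gives $\|d_j\|_M\le3nj_n^{-1/6}\|p\|_M$, because $\alpha\ge2/3$. By (3.10),

$$\|v_j\|\le4nrj_n^{-1/6}\|p\|,\qquad\|\tilde u_j-u^*\|\le3\|p\|,\qquad\|\tilde\lambda_j-\lambda^*\|\le3\sqrt{r\beta}\,\|p\|.\tag{4.3}$$

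Since $r$ and $\beta$ are polynomially bounded in $n$, we have $\|v_j\|(1+\|\tilde\lambda_j\|)\to0$ as $n\to\infty$, uniformly in these $j$.

Choose one such predictor from each cycle. In Case I the chosen sequence is bounded, and its weak cluster points lie in $W^*$ by Minty's lemma.

In Case II, let $x\in\Omega$. From $v_j\in\mathcal K(\tilde\omega_j)$, the monotonicity of $\Phi$, (3.3) and (2.2), we obtain

$$\langle F(x),x-\tilde u_j\rangle\ge-\|v_j\|\big((1+2L\kappa)\|x-\tilde u_j\|+\|\tilde\lambda_j\|\big).$$

Also $\|A\tilde u_j-b\|\le\|v_j\|$. Hence the weak cluster points of the primal parts are feasible, and they lie in $U^*$ by Minty's lemma.

*Strong convergence.* Put

$$\tau_n:=\max_{j_n\le j<2^n}r^{-1}\langle p,z_j\rangle_M.$$

In Case I, $r^{-1}\langle p,z_j\rangle_M=\langle\omega_0-\omega^*,\tilde\omega_j-\omega^*\rangle$. In Case II, by (4.3), it equals $\langle u_0-u^*,\tilde u_j-u^*\rangle+O((r\beta)^{-1/2})$, and $r\beta\to\infty$. Apply the preceding paragraphs to maximizing indices. The characterization of the projection then gives $\limsup_n\tau_n\le0$.

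Let $k$ be the index selected in Step 6. The weights $a_{k-j}/s_k$, $0\le j\le k$, sum to $1$ and increase with $j$. Those with $j<j_n$ therefore sum to at most $j_n2^{1-n}$. By (3.8), (3.10) and (4.2),

$$\frac1r\|\hat\omega_n-\omega^*\|_M^2\le2\max\{\tau_n,0\}+\big(6j_n2^{1-n}+24\bar\sigma n^{-1/4}\big)\|p\|^2\longrightarrow0.$$

The left side equals $\|\hat\omega_n-\omega^*\|^2$ in Case I, and it is at least $\|\hat u_n-u^*\|^2$ in Case II. □

For $\kappa\ge3$, let $\mathcal P(\kappa)$ be the class of problems (1.1) such that $F$ is $1$-Lipschitz on $X$ and monotone on $\Omega$, $\|A\|\le1$, $W^*\neq\emptyset$, and (2.2) holds on all of $X$. Put $D:=\operatorname{dist}(\omega_0,W^*)$.

**Theorem 4.2.** *For a problem in $\mathcal P(\kappa)$, run Case II with $\bar r=144\sqrt m\,\kappa$ and $\bar\beta=8\kappa$. After $K\ge8$ sweeps, the latest output $\hat\omega$ satisfies*

$$\operatorname{Res}(\hat\omega)\le11520\,\sqrt m\ \frac{\kappa\,(\log_2K)^3}{K}\,D.$$

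*Proof.* Take $\Phi=0$, $L=1$ and $\ell=\sqrt m$. Then $\bar\sigma\le1/16+2/\sqrt{1152}<1/8$. So (4.1) holds for every $n\ge3$ and every $\omega^*\in W^*$. It remains to use $K/4<2^n\le K$. □

If $F$ is also monotone on $X$, then Case I with $\bar r=16\sqrt m$ and $\bar\beta=1$ gives, by the same argument, a bound without $\kappa$. We now show that $\kappa$ cannot be removed in general.

A *call* is an evaluation of $F$, $A$ or $A^*$ at any point, or the solution of one subproblem (2.4) with any data $(u,\lambda)$ and any $r,\beta>0$. A sweep takes $m+1$ calls. The proof below uses Nemirovsky's resisting oracle [16] and slows a chain down by paths, as is done for networks in [18].

**Theorem 4.3.** *Let $\kappa\ge3$ and $K\ge1$. Consider any deterministic method that accesses $F$ and $A$ through at most $K$ calls. In sufficiently high finite dimension there is a weakly coupled problem in $\mathcal P(\kappa)$, with $F$ affine, $X=H$ and $b=0$, on which the output $\omega$ satisfies*

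$$\operatorname{Res}(\omega)\ge\frac1{36}\min\Big\{1,\frac\kappa K\Big\}\operatorname{dist}(0,W^*)>0.$$

*Proof.* *A model problem.* Let $q$ be the largest odd integer with $3q\le\kappa$, so that $q+1\ge\kappa/5$. Put $J=\lfloor K/(q+1)\rfloor+1$ and $\nu=J(q+1)$. Then $\nu>K$ and $J\le6\max\{1,K/\kappa\}$.

Index the coordinates of $w\in\mathbb R^\nu$ lexicographically by $(j,t)$, with $1\le j\le J$ and $0\le t\le q$. Coordinates with even $t$ form the first block, and those with odd $t$ form the second. Put $\rho_0=\rho_q=1$ and $\rho_t=q^{-1/2}$ for $0<t<q$. With the convention $w_{0,q}:=1$, define

$$\bar F(w)_{j,0}=\tfrac12(w_{j,q}-w_{j-1,q}),\qquad(\bar Aw)_{j,t}=\frac1{2\sqrt q}\Big(\frac{w_{j,t}}{\rho_t}-\frac{w_{j,t-1}}{\rho_{t-1}}\Big)\quad(1\le t\le q).$$

All other components of $\bar F(w)\in\mathbb R^\nu$ and $\bar Aw\in\mathbb R^\nu$ are zero. The map $\bar F$ is weakly coupled and $1$-Lipschitz. The matrix $\bar A$ is lower bidiagonal with entries of modulus at most $1/2$, so $\|\bar A\|\le1$.

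The feasible points are those of the form $w_{j,t}=\rho_t\eta_j$. If two of them differ by $(\rho_t\delta_j)$, then, with $\delta_0=0$,

$$\langle\bar F(w)-\bar F(w'),w-w'\rangle=\tfrac12\sum_j\delta_j(\delta_j-\delta_{j-1})\ge0.$$

Compare an arbitrary $w$ with the feasible point $(\rho_tw_{j,0})$. The Cauchy–Schwarz inequality and $\sum_{t\ge1}\rho_t^2\le2$ show that their distance is at most $\sqrt8\,q\|\bar Aw\|\le\kappa\|\bar Aw\|$.

The point $w^*_{j,t}=\rho_t$ is a solution with multiplier $0$, and $\|w^*\|^2\le3J$. If the last coordinate of $w$ vanishes, then for every $\lambda$,

$$\langle\bar F(w)-\bar A^\top\lambda,w^*\rangle=\sum_j\bar F(w)_{j,0}=-\tfrac12.$$

For such $w$, therefore,

$$\|\bar F(w)-\bar A^\top\lambda\|\ge\frac1{2\|w^*\|}\ge\frac{\|w^*\|}{6J}.\tag{4.4}$$

*One coordinate per call.* Let $E_l$ be the span of the first $l$ coordinate vectors. If $w,\lambda\in E_{l-1}$, then $\bar F(w)$, $\bar Aw$, $\bar A^\top\lambda$ and $\bar A^\top\bar Aw$ lie in $E_l$. Since $\bar F_i$ does not depend on block $i$, the subproblem for that block reads

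$$(rI+\beta\bar A_i^\top\bar A_i)(\tilde w^i-w^i)=-\big(\bar F(w)-\bar A^\top\lambda+\beta\bar A^\top\bar Aw\big)^i.$$

No row of $\bar A$ involves two coordinates of the same block, so the matrix on the left is diagonal. The step $\tilde w^i-w^i$ thus lies in $E_l$ as well.

*Hiding the coordinates.* Take $H_1=H_2=Z=\mathbb R^{\nu+K+1}$. Let $U:\mathbb R^\nu\to H$ and $V:\mathbb R^\nu\to Z$ be linear isometries, with $U$ preserving the blocks. Set

$$F(u)=U\bar F(U^\top u),\qquad A=V\bar AU^\top.$$

This problem is weakly coupled, belongs to $\mathcal P(\kappa)$, and has the KKT point $(Uw^*,0)$. Its subproblem step is the image under $U$ of the model step at $(U^\top u,V^\top\lambda)$.

We choose the columns of $U$ and $V$ while the method runs. When the $l$-th query is made, choose the $l$-th columns orthogonal to the earlier columns and to all queries so far, including this one. The column of $U$ is chosen within its block. After the output, choose the remaining columns orthogonal to the earlier columns, all queries and the output. The dimensions allow these choices.

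The $l$-th query then satisfies $U^\top u,V^\top\lambda\in E_{l-1}$, so its answer depends only on the first $l$ columns. All answers are therefore consistent with the final problem. The output satisfies $U^\top u\in E_K$, and $K<\nu$. Hence (4.4) gives the bound. It also shows that $0\notin W^*$. □

In particular, taking $\kappa\ge K$ shows that no rate independent of the dimension and of the error bound constant is possible, even for affine operators.

## 5 Examples

In both examples we identify $\mathbb R^2$ with $\mathbb C$, and $i$ denotes the imaginary unit.

**Example 1:** This example disproves Theorem 4.1 of [22]. Let $x,y\in\mathbb C$ be unconstrained, with zero constraint matrices, and let

$$F(x,y)=(iax+iy,\ ix+iay),\qquad0<a<1.$$

The operator is weakly coupled and skew, hence monotone everywhere. The only primal solution is $0$.

In the method of [22], take the proximal matrix $Q=qI$ with any $q\ge1$. Since $G^\top G=I$, this meets the conditions stated there, and the step sizes satisfy $\alpha_k\ge1/4$. The predictor is given by

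$$(1+ia)\tilde x=x-iy,\qquad(q+ia)\tilde y=qy-i\tilde x.$$

Its eigenvalues are the roots $\zeta$ of

$$\big((1+ia)\zeta-1\big)\big((q+ia)\zeta-q\big)+\zeta=0.$$

At $a=1$ there is a simple root $\zeta=1$, and implicit differentiation gives $\zeta'(1)=2/(-1+(1+q)i)$. This number has negative real part, so $\operatorname{Re}\zeta>1$ for $a$ slightly below $1$.

Start at a corresponding eigenvector. Each iteration multiplies $(x_k,y_k)$ by $1+\alpha_k(\zeta-1)$, whose modulus is at least $1+(\operatorname{Re}\zeta-1)/4$. The iterates diverge.

The faulty step is in the proof of [22, Lemma 3.2]. It uses $(x_k-x^*)^\top(x^*-\tilde x_k)\ge-\frac14\|x_k-\tilde x_k\|^2$, which fails when $x_k=\tilde x_k\ne x^*$.

**Example 2:** This example isolates the effect of infeasibility. Take one block $u=(x,y)\in\mathbb C^2$, the constraint $y=0$, and

$$F(x,y)=(i\epsilon x+y,\ ix),\qquad0<\epsilon\le1.$$

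Then $F$ is $2$-Lipschitz and monotone on $\Omega$, (2.2) holds with $\kappa=1$, and $W^*=\{0\}$. For $\gamma\ge0$ and $x=-(\gamma+1)y$, we have $\langle F(u),u\rangle+\gamma|y|^2=-|y|^2$. So no quadratic penalty makes $F$ monotone, and the Minty condition for (1.2) fails.

Fix any $r>2$ and $\beta>0$. A sweep is now an exact step of the proximal method of multipliers, $\tilde\omega=(I+M^{-1}\mathcal K)^{-1}\omega$. Eliminating $y$ and $\lambda$ shows that $M^{-1}\mathcal K$ has an eigenvalue $\mu=\mu(\epsilon)$ with

$$i\epsilon=\mu\Big(r-\frac{i}{\beta+r\mu^2}\Big),\qquad\mu(0)=0,\qquad\mu'(0)=\frac{i}{r-i/\beta}.$$

Since $\operatorname{Re}\mu'(0)<0$, the eigenvalue $\zeta=1/(1+\mu)$ of the sweep has $\operatorname{Re}\zeta>1$ for small $\epsilon$.

Start at a corresponding eigenvector. No relaxation with positive step sizes can then converge to $0$. Halpern's iteration, which is (2.3) with $\alpha=1$, gives $\omega_k=(1+\zeta+\dots+\zeta^k)\omega_0/(k+1)$ and diverges too. Theorem 4.1 applies to both examples.

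## 6 Conclusions

The convergence theorem of [22] is false as stated, but monotonicity on the feasible set does suffice for a PADM when the problem is solvable, the operator is Lipschitz, and a linear error bound holds on bounded sets. On $\mathcal P(\kappa)$, for a fixed number of blocks, the restarted method is optimal among deterministic methods up to a factor $\log^3K$. For operators monotone on $X$, it provides a valid replacement for that theorem, without improving on the known $1/K$ rate for Lipschitz operators.

We have not proved convergence for a merely continuous operator that is monotone only on $\Omega$, nor convergence of the multipliers in Case II. It also remains open whether the logarithms can be removed, and whether the rate can be reached with a bounded number of stored vectors.
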